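# Controlling Moments without Stein Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel Stein discrepancy can be computed from an unnormalized density, but a further argument is needed to relate it to errors in expectations. Kanagawa, Gretton, and Mackey (2022) proved that, for sequences with uniformly integrable moments, the diffusion kernel Stein discrepancy (DKSD) controls the worst-case error over pseudo-Lipschitz functions. This article gives an elementary proof of about one page. We solve the Stein equation on a ball by an explicit integral, a form of Bogovskiĭ's formula, and convolve the solution with a band-limited function. The argument gives a non-asymptotic bound and requires no diffusion process, theory of characteristic kernels, or extraction of subsequences. We also give a short proof that the kernels recommended by those authors enforce uniform integrability.

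## 1 Introduction

Let $P$ be a distribution on $\mathbb R^D$ whose density $p$ is known up to a constant factor, and let $Q$ approximate $P$. To certify the moments of $Q$, one would like to bound

$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,dQ-\int f\,dP\Big|$$

for a class $\mathcal F$ of polynomially growing functions. What one can compute instead is a kernel Stein discrepancy [Chwialkowski et al., 2016, Liu et al., 2016, Gorham and Mackey, 2017]. Its test functions are the images, under a Stein operator, of the unit ball of a reproducing kernel Hilbert space (RKHS). The main result of Kanagawa et al. [2022, Proposition 3.4] connects the two quantities for the DKSD of Barp et al. [2019]: along a sequence with uniformly integrable moments, vanishing DKSD forces a pseudo-Lipschitz metric to vanish.

We know of two routes to results of this kind. Gorham and Mackey [2017], Huggins and Mackey [2018], and Kanagawa et al. [2022] solve the Stein equation on all of $\mathbb R^D$ using a diffusion, and then approximate the solution in the RKHS. For polynomial growth, this route rests on the Stein factors of Erdogdu et al. [2018], and hence on coupling rates and derivative estimates for Markov semigroups.

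The second route is the shorter one. Barp et al. [2024] embed Schwartz distributions in the RKHS, use kernels that are characteristic to derivatives of finite measures, and exhibit a separating family of bounded test functions. Compactness then turns separation into convergence, without a rate; see also Hodgkinson et al. [2020]. The revised article of Kanagawa et al. [2025] builds its qualitative theorem on this theory and returns to Stein factors for its bounds. Liu et al. [2026] survey these developments.

In this article, we observe that the Stein equation need only be solved for compactly supported test functions, and that this can be done by a formula. We make two contributions. First, we prove the theorem, with a non-asymptotic bound, from two short lemmas. Beyond calculus and basic Fourier analysis, the only input is the standard criterion for membership in an RKHS. Second, we use the same lemmas to treat the recommended kernels and the dependence of the bound on the truncation radius.

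The ingredients are classical, and our contribution is their combination. The formula is, after a change of variables, that of Bogovskiĭ [1979]; its interpretation as transport along segments is standard [Santambrogio, 2015, Chapter 4]. It is a constructive counterpart of the fact behind the second route, that a distribution with zero gradient is constant. Weighted band-limited smoothing is taken from Kanagawa et al. [2022], and we estimate its error by the commutator argument of Friedrichs [1944]. Mijoule et al. [2023] avoid diffusions in a different way, solving a weak Stein equation under a Poincaré inequality.

## 2 Background

This section fixes notation and states the hypotheses.

### 2.1 Notation and definitions

**Measures and tails.** We write $|\cdot|$ for the Euclidean norm of a vector or array, $B_R=\{x:|x|\le R\}$, and $Qf=\int f\,dQ$. Let $\mathcal P_q$ be the set of probability measures with finite $q$-th moment, and put

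$$\tau_q(Q,R)=\int_{|x|>R}|x|^q\,dQ(x).$$

A sequence $(Q_n)$ has *uniformly integrable $q$-th moments* if $\lim_{R\to\infty}\limsup_n\tau_q(Q_n,R)=0$.

**Pseudo-Lipschitz functions.** For $q\ge1$, let $d_q$ be the metric $d_{\mathcal F}$ defined by all functions satisfying

$$|f(x)-f(y)|\le(1+|x|^{q-1}+|y|^{q-1})\,|x-y|.$$

Kanagawa et al. [2022] use the subclass $\mathcal F_q$ of $C^3$ functions that also satisfy $\|\nabla^if(x)\|_{\rm op}\le1+|x|^{q-1}$ for $i=2,3$. Thus $d_{\mathcal F_q}\le d_q$.

**Reproducing kernels.** A function $\varphi$ belongs to the RKHS $\mathcal H_k$ of a kernel $k$, with norm at most $M$, if and only if

$$\Big(\sum_i\gamma_i\varphi(x_i)\Big)^2\le M^2\sum_{i,j}\gamma_i\gamma_jk(x_i,x_j)\tag{1}$$

for all finite families of points $x_i$ and real numbers $\gamma_i$ [Paulsen and Raghupathi, 2016, Theorem 3.11]. We write $\mathcal G_k=\mathcal H_k^D$.

**Constants.** The letter $C$ denotes a finite constant that may depend on the target, the Stein operator, the kernel, and fixed exponents. A constant $C_R$ may also depend on $R$. Neither depends on $Q$, the test function, or the smoothing scale $\rho$.

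### 2.2 The diffusion Stein operator and the DKSD

For a matrix field $m:\mathbb R^D\to\mathbb R^{D\times D}$, the diffusion Stein operator [Gorham et al., 2019] is

$$T_Pg=\frac1p\langle\nabla,pmg\rangle=2\langle b,g\rangle+\langle m,\nabla g\rangle,\tag{2}$$

where $2pb_i=\sum_j\partial_j(pm_{ji})$ and $(\nabla g)_{ji}=\partial_jg_i$. The last expression defines $T_Pg$ everywhere for $g\in C^1$. For locally Lipschitz $m$ and $g$, the identities hold almost everywhere.

The DKSD $S(Q)$ is the supremum of $|Q(T_Pg)|$ over the unit ball of $\mathcal G_k$. So that it is defined for every $Q$, we restrict the supremum to $g\in C^1$ for which $Q(T_Pg)$ exists in $[-\infty,\infty]$, following Barp et al. [2024]. We only use the consequence

$$|Q(T_Pg)|\le\|g\|_{\mathcal G_k}S(Q)\quad\text{for smooth }g\in\mathcal G_k\text{ with }T_Pg\text{ bounded below}.\tag{3}$$

**Condition 2.1** (Coefficients). The density $p$ is positive and $C^1$. The functions $b$ and $m$ are locally Lipschitz and grow at most polynomially, and $m(x)$ is invertible for every $x$.

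**Condition 2.2** (Kernel). The kernel is

$$k(x,x')=w(x)w(x')\Phi(x-x')+\ell(x,x'),\qquad w(x)=(v^2+|x|^2)^{q_w},$$

where $v\ge1$, $q_w\ge0$, and $\ell$ is any positive semidefinite kernel. The function $\Phi\in C^2$ has the Bochner representation $\Phi(x)=(2\pi)^{-D/2}\int e^{i\langle\omega,x\rangle}\hat\Phi(\omega)\,d\omega$, with $\hat\Phi\ge0$ non-vanishing in the sense that

$$F_\Phi(t):=\sup_{|\omega|\le t}\hat\Phi(\omega)^{-1}<\infty\quad\text{for all }t>0.$$

These conditions spell out two hypotheses that Kanagawa et al. [2022] use implicitly. Their bound contains $F_\Phi$, and their proof needs it to be finite, as it is for Gaussian, inverse multiquadric, and Matérn kernels. They also take $m=\sigma\sigma^\top+c$ with $c$ skew-symmetric, and their Stein factors involve $\sigma^{-1}$. In that case $\langle z,mz\rangle=|\sigma^\top z|^2>0$ for $z\ne0$, so $m$ is invertible. They do not specify the regularity of $c$; the revised article assumes $m\in C^1$. For completeness, Appendix 6 treats singular or non-Lipschitz $m$ under their diffusion hypotheses.

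The next condition follows from their Conditions 2.2 and 2.3. Our main theorem does not need it.

**Condition 2.3** (Dissipativity). For some $\alpha,\beta,\lambda_a>0$ and $q_a\in\{0,1\}$, and all $x$,

$$2\langle b(x),x\rangle+\operatorname{tr}m(x)\le-\alpha|x|^2+\beta,\qquad 0\le\langle x,m(x)x\rangle\le\frac{\lambda_a}4(1+|x|^{q_a+1})|x|^2.$$

## 3 Main results

We first bound $d_q$ by the DKSD and a tail term, and then show that a suitable kernel controls the tail term.

### 3.1 A DKSD bound under uniform integrability

**Theorem 3.1** (The DKSD controls pseudo-Lipschitz functions). *Assume Conditions 2.1 and 2.2. Let $q\ge1$ and $P\in\mathcal P_q$. For all $Q\in\mathcal P_q$, $R\ge1$, and $\rho\in(0,1]$,*

$$d_q(P,Q)\le C\{\tau_q(P,R)+\tau_q(Q,R)\}+C_R\big\{\rho+F_\Phi(1/\rho)^{1/2}S(Q)\big\}.\tag{4}$$

*Consequently, if $(Q_n)\subset\mathcal P_q$ has uniformly integrable $q$-th moments and $S(Q_n)\to0$, then $d_q(P,Q_n)\to0$.*

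**Proof.** The complete proof is in Appendix 5.1; here is its outline. Up to a constant and a tail term, a test function is a compactly supported Lipschitz function $h$ with $Ph=0$. By (2), the equation $T_Pg=h$ asks for a field $V=pmg$ with divergence $hp$. We write down such a field with compact support. Band-limited smoothing at scale $\rho$ then moves $g$ into the RKHS and changes $T_Pg$ by $O(\rho)$, uniformly on $\mathbb R^D$. ∎

The theorem contains Proposition 3.4 of Kanagawa et al. [2022], which concerns the smaller metric $d_{\mathcal F_q}$ and assumes uniformly integrable $(q+q_a)$-th moments, dissipativity, and Wasserstein decay.

### 3.2 The DKSD enforces uniform integrability

Put $r(x)=(v^2+|x|^2)^{1/2}$. The kernels recommended by Kanagawa et al. [2022, Section 3.3] have the form

$$k(x,x')=r(x)^{s-1}r(x')^{s-1}\left(\Phi(x-x')+\frac{v^2+\langle x,x'\rangle}{r(x)r(x')}\right),\qquad s\ge1.\tag{5}$$

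**Proposition 3.2** (Moment control for arbitrary sequences). *Assume Conditions 2.1 and 2.3, and let $k$ be given by (5), with $v$ and $\Phi$ as in Condition 2.2. If $q_a=1$, assume $s<2+4\alpha/\lambda_a$. Then $P\in\mathcal P_s$, and every sequence with $S(Q_n)\to0$ has uniformly integrable $s$-th moments. Hence $d_q(P,Q_n)\to0$ for $1\le q\le s$.*

**Proof.** See Appendix 5.2. ∎

The restriction on $s$ and the test function in the proof are those of Kanagawa et al. [2022, Lemma 3.7]. That article needs $s>q+q_a$. Control with kernels of borderline growth is due to Kanagawa et al. [2025].

### 3.3 Dependence on the radius

In the generality of Theorem 3.1, the constant $C_R$ involves $(pm)^{-1}$ on a ball of radius about $2R$, so it may grow rapidly. The bound of Kanagawa et al. [2022, Proposition 6.7] is polynomial in $R$, with constants expressed through Stein factors. Our lemmas also give polynomial bounds.

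**Proposition 3.3** (Polynomial constants). *Assume the hypotheses of Theorem 3.1.*

*(a) If $m=\mathrm{Id}$, $\nabla\log p$ is Lipschitz, and Condition 2.3 holds, then $C_R$ in (4) can be taken polynomial in $R$.*

*(b) Suppose $|b(x)|+|m(x)|\le C(1+|x|)^{1+q_a}$ with $q_a\in\{0,1\}$. Suppose also that the Stein factors are finite: for each $f\in\mathcal F_q$, some $g\in C^2$ solves $T_Pg=f-Pf$ with $|\nabla^ig(x)|\le\zeta(1+|x|)^{q-1}$ for $i=0,1,2$. Then, for $R\ge1$ and $\rho\in(0,1]$,*

$$d_{\mathcal F_q}(P,Q)\le C\zeta\big\{\tau_{q+q_a}(Q,R)+\rho R^{q+q_a}+R^{q-1+D/2}F_\Phi(1/\rho)^{1/2}S(Q)\big\}.$$

**Proof.** See Appendix 5.3. ∎

Part (b) recovers their Proposition 6.7 up to constant factors. Stein factors appear in it because they appear in the bound being recovered. They are used nowhere else in this article.

## 4 Conclusion

We have shown that moment control by the DKSD follows from an explicit solution of the divergence equation and one convolution. No information on the mixing of a diffusion is required, and dissipativity serves only to control tails and constants. A limitation is that, for non-constant $m$, we obtain constants polynomial in $R$ only when Stein factors are supplied.

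## 5 Proofs of main results

### 5.1 The DKSD bound (Theorem 3.1)

**Step 1: Solving the divergence equation on a ball.**

**Lemma 5.1.** *Let $R\ge1$, and let $h$ be 1-Lipschitz and zero outside $B_R$, with $Ph=0$. There is a $C_R$-Lipschitz vector field $V$, zero outside $B_R$, with $\langle\nabla,V\rangle=hp$ almost everywhere.*

**Proof.** Fix a Lipschitz probability density $\pi$ supported in $B_1$, and set

$$V(x)=\int_0^1\!\!\int_{\mathbb R^D}z\,(hp)(x-tz)\,\pi\big(x+(1-t)z\big)\,dz\,dt.\tag{6}$$

Write $y=x-tz$ and $y'=x+(1-t)z$, so that $z=y'-y$ and $x=y+t(y'-y)$. The integrand vanishes unless $y\in B_R$ and $y'\in B_1$, which forces $x\in B_R$ and $|z|\le R+1$. Since $hp$ and $\pi$ are bounded by $C_R$ and are $C_R$-Lipschitz, $V$ is $C_R$-Lipschitz.

For each $t$, the map $(x,z)\mapsto(y,y')$ has Jacobian one. Hence, for $\varphi\in C_c^\infty$,

$$\begin{aligned}\int\langle V,\nabla\varphi\rangle\,dx&=\iint\int_0^1\big\langle y'-y,\nabla\varphi(y+t(y'-y))\big\rangle\,dt\;(hp)(y)\,\pi(y')\,dy\,dy'\\&=\iint\{\varphi(y')-\varphi(y)\}\,(hp)(y)\,\pi(y')\,dy\,dy'=-\int\varphi\,hp\,dy,\end{aligned}$$

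because $\int hp=0$ and $\int\pi=1$. Integration by parts gives the claim. ∎

**Step 2: Smoothing into the RKHS.** For a vector field $u$, write $Ju=(u,\nabla u)$. By (2),

$$T_P(wu)=\langle A,Ju\rangle,\qquad A:=(2wb+m^\top\nabla w,\;wm).$$

**Lemma 5.2.** *Let $u$ be a compactly supported Lipschitz vector field and $h$ a bounded continuous function. Suppose that, for some $K,N\ge0$, every $x$, and almost every $y$,*

$$|\langle A(x),Ju(y)\rangle-h(x)|\le K|x-y|(1+|x-y|)^N.\tag{7}$$

*Then, for every probability measure $Q$ and $\rho\in(0,1]$,*

$$|Qh|\le C\big\{K\rho+\|u\|_{L^2}F_\Phi(1/\rho)^{1/2}S(Q)\big\},$$

*where $C$ depends only on $D$ and $N$.*

**Proof.** Fix a real Schwartz function $\psi$ with $\int\psi=1$ whose (unitary) Fourier transform is supported in $B_1$. Put $u_\rho(x)=\int u(x-\rho z)\psi(z)\,dz$. Convolution commutes with $J$, so (7) gives, for every $x$,

$$|T_P(wu_\rho)(x)-h(x)|=\Big|\int\big\{\langle A(x),Ju(x-\rho z)\rangle-h(x)\big\}\psi(z)\,dz\Big|\le CK\rho.$$

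Each coordinate $\varphi$ of $u_\rho$ is a Schwartz function with $\hat\varphi$ supported in $B_{1/\rho}$. Fourier inversion, Cauchy–Schwarz, and Plancherel's identity give

$$\begin{aligned}\Big(\sum_i\gamma_iw(x_i)\varphi(x_i)\Big)^2&\le(2\pi)^{-D}\int\frac{|\hat\varphi|^2}{\hat\Phi}\,d\omega\int\Big|\sum_i\gamma_iw(x_i)e^{i\langle\omega,x_i\rangle}\Big|^2\hat\Phi(\omega)\,d\omega\\&\le F_\Phi(1/\rho)\,\|\varphi\|_{L^2}^2\sum_{i,j}\gamma_i\gamma_jk(x_i,x_j),\end{aligned}$$

where the last step also uses that $\ell$ is positive semidefinite. By (1) and Young's inequality, $wu_\rho\in\mathcal G_k$, with norm at most $F_\Phi(1/\rho)^{1/2}\|\psi\|_{L^1}\|u\|_{L^2}$. The first display shows that $T_P(wu_\rho)$ is bounded, so (3) completes the proof. ∎

**Step 3: Combining the lemmas and truncating.** Let $h$ and $V$ be as in Lemma 5.1, and set $u=(wpm)^{-1}V$. By Condition 2.1, $u$ is Lipschitz, vanishes outside $B_R$, and satisfies $|Ju|\le C_R$. By (2), $\langle A(y),Ju(y)\rangle=h(y)$ for almost every $y$. For such $y$ and every $x$,

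$$\langle A(x),Ju(y)\rangle-h(x)=\langle A(x)-A(y),Ju(y)\rangle+h(y)-h(x).$$

The inner product on the right vanishes unless $y\in B_R$. For $y\in B_R$ we have

$$|A(x)-A(y)|\le C_R|x-y|(1+|x-y|)^N,$$

where $N$ is a polynomial growth exponent of $A$. This follows from local Lipschitz continuity when $|x-y|\le1$, and from the growth bound otherwise. Thus (7) holds with $K=C_R$, and Lemma 5.2 yields

$$|Qh|\le C_R\big\{\rho+F_\Phi(1/\rho)^{1/2}S(Q)\big\}.\tag{8}$$

Now let $f$ be a test function for $d_q$. We may assume $f(0)=0$, so that $|f(x)|\le C(1+|x|^q)$. Define

$$\chi_R(x)=\min\{1,(2-|x|/R)_+\},\qquad\bar f=\frac{P(\chi_Rf)}{P\chi_R},\qquad h=\chi_R\,(f-\bar f).$$

Since $P\chi_R\ge P(B_1)>0$, we have $|\bar f|\le C$. The remainder $f-\bar f-h$ vanishes on $B_R$ and is bounded by $C|x|^q$ elsewhere. As $Ph=0$,

$$|Qf-Pf|\le|Qh|+C\{\tau_q(P,R)+\tau_q(Q,R)\}.\tag{9}$$

The function $h$ is $C_R$-Lipschitz and vanishes outside $B_{2R}$. Applying (8), with radius $2R$, to a multiple of $h$ proves (4). For the convergence claim, let $n\to\infty$, then $\rho\to0$, and then $R\to\infty$. ∎

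### 5.2 Uniform integrability (Proposition 3.2)

Let $g_0(x)=-r(x)^{s-2}x$. By (1) and the linear term in (5), each coordinate of $g_0$ belongs to $\mathcal H_k$ with norm at most one. Condition 2.3 gives

$$\begin{aligned}G:=T_Pg_0&=-r^{s-2}\big\{2\langle b,x\rangle+\operatorname{tr}m+(s-2)\langle x,mx\rangle/r^2\big\}\\&\ge r^{s-2}\big\{\alpha|x|^2-\beta-(s-2)_+\tfrac{\lambda_a}4(1+|x|^{q_a+1})\big\}.\end{aligned}$$

By the restriction on $s$, the continuous function $G$ satisfies $G\ge\kappa|x|^s$ outside $B_{R_0}$, for some $\kappa>0$ and $R_0\ge1$.

The field $pm\chi_Rg_0$ is Lipschitz and compactly supported, so its divergence integrates to zero. Hence, for $R\ge R_0$,

$$-P(\chi_RG)=\int_{R<|x|<2R}\frac{r^{s-2}\langle x,mx\rangle}{R|x|}\,dP\in[0,\,C\tau_s(P,R)].\tag{10}$$

In particular $P(\chi_RG)\le0$, and letting $R\to\infty$ shows that $P\in\mathcal P_s$.

By (3), $Q_nG\to0$. The $s$-th moments of $Q_n$ are therefore eventually bounded, and $(Q_n)$ is tight. For bounded Lipschitz $f$, the remainder $f-\bar f-h$ in Step 3 is at most $2\|f\|_\infty1\{|x|>R\}$ in absolute value, while $Q_nh\to0$ by (8). Thus $Q_n\to P$ weakly. Since $\chi_RG$ is bounded and continuous, (10) gives

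$$\kappa\limsup_n\tau_s(Q_n,2R)\le\lim_nQ_n\big((1-\chi_R)G\big)=-P(\chi_RG)\le C\tau_s(P,R).$$

Letting $R\to\infty$ proves uniform integrability, and Theorem 3.1 gives the last claim. ∎

### 5.3 Polynomial constants (Proposition 3.3)

**(a)** Here $2b=\nabla\log p$. There is $R_0\ge1$ such that, for $|\xi|\ge R_0$ and $y'\in B_1$,

$$\langle\nabla\log p(\xi),\xi-y'\rangle\le-\alpha|\xi|^2+\beta+C(1+|\xi|)\le0.$$

Along a ray from $y'$, the density is therefore non-increasing once the ray leaves $B_{R_0}$. On $B_{R_0}$ it is bounded above and away from zero. Consequently $p(y)\le Cp(x)$ whenever $x$ lies on the segment from $y'\in B_1$ to $y$.

For $h$ as in Lemma 5.1, we have $|hp|+|\nabla(hp)|\le CR^2p$. Formula (6) then gives $|V|+|\nabla V|\le CR^{D+3}p$, so $u=V/(wp)$ satisfies $|Ju|\le CR^{D+4}$. The other constants in Step 3 come from the volume of the ball, the growth of $A$, and the local Lipschitz constants of $A$ and $h$. All are polynomial in $R$.

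**(b)** Fix a smooth function $\eta$ equal to one on $B_1$ and zero outside $B_2$. Put $u=\eta(\cdot/R)\,g/w$ and $h=T_P(wu)$. By (2),

$$|T_Pg-h|\le C\zeta|x|^{q+q_a}1\{|x|>R\},$$

so $|Qf-Pf|\le|Qh|+C\zeta\tau_{q+q_a}(Q,R)$.

The derivatives of $1/w$ up to order two are bounded by $C/w$. Therefore

$$|Ju|+|\nabla Ju|\le C\zeta R^{q-1}w^{-1}1_{B_{2R}},\qquad\|u\|_{L^2}\le C\zeta R^{q-1+D/2}.$$

For $\xi\in B_{2R}$ and every $x$,

$$|A(x)|\le Cw(x)(1+|x|)^{1+q_a}\le Cw(\xi)R^{1+q_a}(1+|x-\xi|)^{2q_w+2}.$$

The left side of (7) equals $|\langle A(x),Ju(y)-Ju(x)\rangle|$. Integrating $\nabla Ju$ along the segment from $x$ to $y$ verifies (7) with $K=C\zeta R^{q+q_a}$ and $N=2q_w+2$. Lemma 5.2 gives the result. ∎

## 6 Auxiliary result: singular coefficients

The uniform dissipativity condition allowed by Kanagawa et al. [2022] does not itself force $\sigma$ to be invertible, although their Stein factors require this. The following observation shows that the convergence claim holds in that case too. It is not used above.

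**Proposition 6.1.** *Assume Condition 2.2, and let $m=\sigma\sigma^\top+c$. Suppose that $b$ and $\sigma$ are locally Lipschitz with linear growth, and that $c$ is skew-symmetric with polynomial growth. Suppose that $dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t$ leaves $P\in\mathcal P_q$ invariant, and that its transition kernel at some time contracts the $L^1$-Wasserstein distance by a factor less than one. Then the convergence claim of Theorem 3.1 holds.*

**Proof.** Let $\mathcal L$ be the generator. For $\varphi\in C_c^\infty$, take $u=\nabla\varphi/w$ and $h=T_P\nabla\varphi=2\mathcal L\varphi$. Since $u\in C_c^\infty$ and $A$ grows polynomially, (7) holds. The proof of Lemma 5.2 uses neither invertibility nor Lipschitz continuity of $m$, so $Q_n(\mathcal L\varphi)\to0$.

The sequence is tight, and every weak limit point $Q$ belongs to $\mathcal P_1$ and satisfies $Q(\mathcal L\varphi)=0$ for all $\varphi\in C_c^\infty$. For locally Lipschitz coefficients of linear growth, Echeverría's theorem states that any probability measure satisfying these identities is invariant [Ethier and Kurtz, 1986, Theorem 4.9.17]. The contraction then forces $Q=P$.

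Thus $Q_n\to P$ weakly, and hence in the bounded-Lipschitz metric. For fixed $R$, the term $|Q_nh|$ in (9) therefore tends to zero uniformly in $f$. Letting $R\to\infty$ completes the proof. ∎
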